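# Short Proofs for Ensemble Selection from Binary and Pairwise Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of $k$ out of $m$ candidates is scored by its best member on a random task, and it must be chosen from individual correctness bits or comparisons. We give short proofs of the three principal guarantees known for this problem, each in a stronger form.

For binary feedback, we obtain coverage $(1-1/e)\mathrm{OPT}_k-\varepsilon$ within the known instance-dependent query bound. The proof applies one inequality to square roots of binomial counts and needs no conditional distributions or waiting times. For lotteries under pairwise feedback, independent sampling replaces submodular optimization. The approximation factor improves from $1-1/e$ to $2/3$, and the cost falls to $O(m\varepsilon^{-2}\log(m/\delta))$ comparisons. For single committees, a direct reduction from Clique with $6k$ rankings replaces the inapproximability of maximum coverage. It needs only ETH in place of Gap-ETH, and it shows that the exponent of the known approximation scheme is optimal up to a constant.

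## 1 Introduction

A team that can afford to run three code generators on each programming problem needs only one of their programs to pass the tests. To choose the third generator, the team should ask how often it solves a problem that the first two get wrong.

Suppose the first two fail on 10% of problems and a candidate solves a fifth of those. This can be recorded as a conditional rate of 20% or as an unconditional gain of 2%. The same experiment measures both, and neither requires running the candidate on a solved problem. The analyses differ, however. The conditional rate must be estimated to an accuracy that depends on the unknown 10%, from samples that arrive at random times. The gain is the mean of a single coin, tossed once per problem.

The manuscript *Efficient Ensemble Selection from Binary and Pairwise Feedback* (Anonymous, 2026), which we call EES, takes the conditional route. Its main query theorem, Theorem 3.2, analyzes a greedy algorithm for binary feedback. Its Theorem 4.5 calls that algorithm repeatedly to learn a lottery from comparisons, and its Theorem 4.2 treats the approximability of a single committee. We ask:

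> *How little machinery is needed to obtain these guarantees in full?*

### 1.1 Our Contributions

We prove all three guarantees without using any lemma of EES. Its two query theorems are phrased for particular algorithms. We obtain their value and query guarantees, in the same model and for all parameters, with simpler algorithms; we do not reanalyze the original pseudocode.

**Binary feedback.** The proof in EES combines a separate elimination theorem on the conditional task distribution, a negative-binomial estimate of the miss probability, an argument that stored tasks can be reused, and a tail bound for rejection sampling. We replace all four by the fact that the square root of a binomial count has an error bar that does not depend on its mean. Correctness and cost then follow deterministically from one event (Theorem 3.1). The resulting bound implies that of EES and improves its worst-case form by a factor of $k$.

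**Pairwise feedback.** For lotteries, EES runs a weighted greedy algorithm and an evaluation phase in every round of multiplicative weights. Each of our rounds draws $k$ candidates from the current weights and examines one task. The proof is independent of the binary theorem (Theorem 4.1).

For single committees, the lower bound in EES starts from the inapproximability theorem of Manurangsi (2020), which rests on agreement testing. Ours starts from exact Clique and checks whether a rival wins three rankings or four (Theorem 4.2).

### 1.2 Related Work

The model, the objectives, and the idea of querying additions only on missed tasks come from EES; see also Neoh et al. (2026), where closely related results appear. Our binary algorithm combines greedy selection (Nemhauser et al., 1978) with successive elimination (Even-Dar et al., 2006), in the tradition of Singla et al. (2016). The square-root inequality is due to Okamoto (1959). Yang et al. (2024) use related Hellinger confidence bounds for bandits.

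Cheng et al. (2020) proved that stable lotteries exist and computed them by multiplicative weights. The symmetry argument for $k+1$ independent draws is known from that literature (see Ebadian et al., 2022). Cai & Zheng (2026) study the rate $k/(k+1)$ and no-regret self-play, and Haghtalab et al. (2026) learn stable committees from comparisons. For $k=1$, our update is a variant of the method of Grigoriadis & Khachiyan (1995) and approximates a maximal lottery (Fishburn, 1984). We add the observation that these ideas remove the need for a greedy oracle, together with one signed update that gives the factor $2/3$ for every $k$, including $k=1$.

The approximation scheme is the enumeration algorithm of EES, which cites an existence theorem of Charikar et al. (2025). We prove the required existence statement by the iterated rounding of Jiang et al. (2020), and claim no novelty for that step. Clique reductions with a few oppositely ordered rankings per color class are an established technique in voting (Chen et al., 2017). To our knowledge, our construction and its tight bound for this objective are new.

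## 2 Model and Objectives

The candidates form a set $C$ of size $m$, and $\mathcal S_k$ is the family of its $k$-element subsets, where $1\le k<m$. To *pad* a smaller set is to add arbitrary candidates until it has size $k$. Tasks are independent samples from an unknown distribution, and every query is charged. Throughout, $\varepsilon,\delta\in(0,1)$ and logarithms are natural.

**Binary outcomes.** A query tells us whether one candidate solves one task. Outcomes on the same task may be dependent. A set $S$ *misses* a task if none of its members solves it, which can be tested with at most $|S|$ queries. The *coverage* $v(S)$ is the probability that $S$ does not miss. Write
$$\mathrm{OPT}_k=\max_{S\in\mathcal S_k}v(S),\qquad \Delta(c\mid S)=v(S\cup\{c\})-v(S).$$
Thus $\Delta(c\mid S)$ is the probability that $S$ misses a task and $c$ solves it.

**Pairwise outcomes.** Each task carries a strict ranking $\pi$ of $C$, and a query compares two candidates in it. Write $x\succ S$, and say that $x$ *beats* $S$, if $x$ is strictly above every member of $S$. Write $S\succ x$ if some member is strictly above $x$. Neither holds when $x$ is the best member of $S$. The *winning values* of a committee $S$ and of a lottery $p$ over $\mathcal S_k$ are
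$$\theta(S)=1-\max_{x\in C}\Pr_\pi[x\succ S],\qquad \theta(p)=1-\max_{x\in C}\Pr_{\pi,\,S\sim p}[x\succ S],$$
with $\pi$ and $S$ independent. These agree with the definitions in EES. Let $\theta_k^*=\max_{S\in\mathcal S_k}\theta(S)$. Padding never lowers $v$ or $\theta$.

## 3 Binary Feedback

### 3.1 Greedy selection on the square-root scale

Set
$$\alpha=\frac{\varepsilon}{k},\qquad L=6\log\frac{10mk}{\delta\varepsilon},\qquad r_t=\sqrt{L/t}.$$

**Algorithm 1 (Square-root greedy).** Start with $S_0=\varnothing$. For $i=0,\dots,k-1$:

1. *Screen.* Test $S_i$ on $t_0=\lceil 9L/\alpha\rceil$ fresh tasks. If it misses at most $4L$ of them, pad it and return.
2. *Select.* Make every $c\notin S_i$ active. In rounds $t=1,2,\dots$:
   - Test $S_i$ on a fresh task. If it misses, query every active candidate.
   - For active $c$, let $N_t(c)$ count the tasks in rounds $1,\dots,t$ that $S_i$ misses and $c$ solves. Put $y_t(c)=\sqrt{N_t(c)/t}$, and let $h_t$ be the largest of these values.
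   - Deactivate each $c$ with $y_t(c)<h_t-2r_t$.
   - If $8r_t(h_t+r_t)\le\alpha$, add any active candidate to form $S_{i+1}$ and end the step.

If no screen returns a committee, return $S_k$.

### 3.2 Coverage and query cost

Let $\tau$ be the number of completed selections. For step $i$, define the miss probability, best gain, and marginal gaps by
$$\rho_i=1-v(S_i),\qquad g_i=\max_{c\notin S_i}\Delta(c\mid S_i),\qquad \Delta_i(c)=g_i-\Delta(c\mid S_i),$$
and put $G_i=\max\{g_i,\varepsilon/k\}$.

**Theorem 3.1.** *With probability at least $1-\delta$, Algorithm 1 returns $\widehat S\in\mathcal S_k$ with $v(\widehat S)\ge(1-1/e)\mathrm{OPT}_k-\varepsilon$, we have $G_i\le10\rho_i$ for all $i<\tau$, and the number of queries is*
$$
Q=O\left(\log\frac{emk^2}{\delta\varepsilon}\left[\frac{k^2}{\varepsilon}+\sum_{i<\tau}\left(\sum_{c\notin S_i}\frac{\rho_iG_i}{\max\{\Delta_i(c),\varepsilon/k\}^2}+\frac{iG_ik^2}{\varepsilon^2}\right)\right]\right).\tag{1}
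$$
*On the same event, $Q=O(Lmk^2/\varepsilon^2)$.*

Substituting $G_i\le10\rho_i$ into (1) gives exactly the bound of Theorem 3.2 of EES. The worst-case form of that bound is $O(Lmk^3/\varepsilon^2)$.

Appendix A contains the proof. The idea is that an error of $r_t$ in a square root is an error of order $r_t\sqrt{G_i}$ in a gain. The algorithm therefore adapts to small gains without using an estimate of $\rho_i$ to set its accuracy.

## 4 Pairwise Feedback

We treat lotteries first, because the approximation scheme for single committees uses them.

### 4.1 Learning a lottery by sampling from the rival weights

Set $H=\log(2m/\delta)$, $R=\lceil12H/\varepsilon^2\rceil$, and $\eta=\sqrt{H/R}<1/2$.

**Algorithm 2 (Sample and reweight).** Give every candidate weight 1. For $t=1,\dots,R$:

1. Draw $k$ candidates independently, with probabilities proportional to the weights. Pad the set of drawn candidates to obtain $S_t$.
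2. On one fresh task, find the best member of $S_t$ and compare it with every nonmember. These $m-1$ comparisons determine, for all $x\in C$,
$$z_t(x)=\mathbf 1\{x\succ S_t\}-\tfrac1k\mathbf 1\{S_t\succ x\}.$$
3. Multiply the weight of each $x$ by $1+\eta z_t(x)$.

Return the uniform lottery $p$ over $S_1,\dots,S_R$.

**Theorem 4.1.** *Algorithm 2 makes $(m-1)R=O(m\varepsilon^{-2}\log(m/\delta))$ comparisons. With probability at least $1-\delta$,*
$$\theta(p)\ge\max\left\{\frac{k}{k+1},\ \frac23\max_{p'}\theta(p')\right\}-\varepsilon,$$
*where $p'$ ranges over the lotteries on $\mathcal S_k$.*

Since $2/3>1-1/e$, this implies the value guarantee in Theorem 4.5 of EES. The comparison bound there is $O(mk^3\varepsilon^{-4}\log m\log(emk^2/(\delta\varepsilon)))$.

The proof is in Appendix B. A rival drawn from the weights is interchangeable with each of the $k$ sampled members, so the total weight does not grow in expectation. A rival that won too often would force it to grow.

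### 4.2 Selecting one committee from complete rankings

Here the task distribution is uniform over $n$ given rankings. The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT on $\nu$ variables cannot be decided in time $O(2^{c\nu})$. Randomized Gap-ETH implies ETH, because an exact algorithm also solves the gap problem.

**Theorem 4.2.** *For every $\gamma\in(0,1)$, a committee $S\in\mathcal S_k$ with $\theta(S)\ge(1-\gamma)\theta_k^*$ can be computed in time $m^{O(1/\gamma)}\mathrm{poly}(m,n)$. Under ETH, this is impossible in time $f(1/\gamma)(mn)^{o(1/\gamma)}$ for any computable $f$. In particular, it is impossible in time $f(1/\gamma)\mathrm{poly}(m,n)$.*

This contains Theorem 4.2 of EES, and we prove it in Appendix C. With only $6k$ rankings, all winning values are multiples of $1/(6k)$. Accuracy $1/(6k)$ then forces an exact solution, so the reduction can start from a problem with no gap.

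## 5 Conclusion

The binary guarantee follows from concentration of unconditional counts, and the lottery guarantee follows from symmetry among independent draws. The lower bound for single committees follows from exact hardness with few rankings. We have not determined whether the dependence on $k$ in Theorem 3.1 is optimal.

## A Binary Feedback: Proof of Theorem 3.1

**Lemma A.1** (Okamoto, 1959). *If $N$ is binomial with mean $\mu$, then $|\sqrt N-\sqrt\mu|\le\sqrt L$ with probability at least $1-2e^{-L}$.*

*Proof.* Assume $\mu>0$. Chernoff's inequality bounds $\Pr[N\ge x]$ for $x\ge\mu$, and $\Pr[N\le x]$ for $0<x\le\mu$, by $\exp(-[x\log(x/\mu)-x+\mu])$. Since $\log(x/\mu)\ge2(1-\sqrt{\mu/x})$, the bracket is at least $(\sqrt x-\sqrt\mu)^2$. Take $\sqrt x=\sqrt\mu\pm\sqrt L$, noting that the lower deviation is impossible when $\mu\le L$. □

*Proof of Theorem 3.1.* **The good event.** Let $T=\lceil100L/\alpha^2\rceil$. Every selection ends by round $T$, because $h_T\le1$ and $r_T\le\alpha/10$.

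Condition on the history before step $i$, and draw that step's $t_0+T$ tasks in advance, including all unqueried outcomes. The following counts are binomial, for all $t\le T$ and $c\notin S_i$:

- the number of misses in the screen, with mean $t_0\rho_i$;
- the number $M_t$ of misses in rounds $1,\dots,t$, with mean $t\rho_i$;
- the number $N_t(c)$, with mean $t\Delta(c\mid S_i)$.

There are at most $2mT$ counts per step. All of them, in all steps, satisfy the inequality of Lemma A.1, except with probability at most
$$4kmTe^{-L}\le404\,mk^3\varepsilon^{-2}Le^{-L}\le404\,mk^3\varepsilon^{-2}e^{-L/2}\le\delta.$$
We assume this event. The rest of the proof is deterministic.

**The screen.** If the screen returns, then $\sqrt{t_0\rho_i}\le3\sqrt L$. Hence $\rho_i\le\alpha$ and $v(\widehat S)\ge1-\varepsilon$. Otherwise $\sqrt{t_0\rho_i}>\sqrt L$, so $\rho_i>\alpha/10$. Together with $g_i\le\rho_i$, this gives $G_i\le10\rho_i$.

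**Coverage.** Each $y_t(c)$ is within $r_t$ of $\sqrt{\Delta(c\mid S_i)}$. A candidate $a$ of gain $g_i$ therefore satisfies $y_t(a)\ge\sqrt{g_i}-r_t\ge h_t-2r_t$ and stays active. In particular, $|h_t-\sqrt{g_i}|\le r_t$. Any $c$ that survives round $t$ has $\sqrt{\Delta(c\mid S_i)}\ge h_t-3r_t\ge\sqrt{g_i}-4r_t$. Factoring the difference of squares gives
$$\Delta_i(c)\ \le\ 8r_t\sqrt{g_i}\ \le\ 8r_t(h_t+r_t)\ \le\ 8r_t(\sqrt{G_i}+2r_t).\tag{2}$$
By (2) and the stopping rule, the added candidate gains at least $g_i-\alpha$.

A union bound over the members of an optimal committee gives $\mathrm{OPT}_k-v(S_i)\le kg_i$. Thus
$$\mathrm{OPT}_k-v(S_{i+1})\le(1-1/k)\bigl(\mathrm{OPT}_k-v(S_i)\bigr)+\alpha.$$
After $k$ steps, $\mathrm{OPT}_k-v(S_k)\le\mathrm{OPT}_k/e+\varepsilon$.

**Queries.** Fix $i<\tau$ and $c\notin S_i$. Put $D=\max\{\Delta_i(c),\alpha\}\le G_i$ and $t_c=\lceil100LG_i/D^2\rceil\le T$. At $t=t_c$ we have $r_t\le D/(10\sqrt{G_i})\le\sqrt{G_i}/10$, so the right side of (2) is at most $0.96D$. If $c$ survives that round, then (2) forces $D=\alpha$ and shows that the stopping rule holds. So $c$ takes part in at most $t_c$ rounds.

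Since $c$ is queried only on misses, its cost is at most
$$M_{t_c}\le2\rho_it_c+2L=O(L\rho_iG_i/D^2).$$
The term $2L$ is absorbed because $\rho_iG_i/D^2\ge\rho_i/G_i\ge1/10$.

Taking $c=a$ shows that the selection lasts $O(LG_i/\alpha^2)$ rounds. This also bounds $t_0$, because $G_i\ge\alpha$. Each task costs at most $i$ committee queries. A screen that returns occurs at most once and costs at most $kt_0=O(Lk^2/\varepsilon)$. Summing these costs proves (1).

Finally, $G_i\le v(S_{i+1})-v(S_i)+\alpha$, so $\sum_{i<\tau}G_i\le2$. Step $i$ costs $O(LmG_i/\alpha^2)$, which gives $Q=O(Lmk^2/\varepsilon^2)$. □

## B Pairwise Feedback: Proof of Theorem 4.1

*Proof.* **The total weight.** Fix the weights and the ranking of round $t$. In addition to the $k$ draws that form $S_t$, draw an independent $x$ from the same weights. Each of these $k+1$ draws has the same probability $q$ of being strictly above all the others, and these events are disjoint. Hence $\Pr[x\succ S_t]\le q$ and $\Pr[S_t\succ x]\ge kq$, so $\mathbb E z_t(x)\le0$.

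The round multiplies the total weight by $1+\eta\,\mathbb E_x z_t(x)$. The expected final total is therefore at most $m$.

**One inequality for every rival.** By Markov's inequality, with probability at least $1-\delta/2$ the final total, and hence every final weight, is at most $2m/\delta=e^H$. Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we obtain, for every $x\in C$,
$$\sum_t z_t(x)\le H/\eta+\eta R=2\sqrt{HR}.$$

Let $\mu_t(x)$ be the expectation of $z_t(x)$ given $S_t$ and the earlier rounds. The Azuma–Hoeffding inequality says that $R$ martingale differences, each with conditional range of length at most 2, sum to more than $u$ with probability at most $e^{-u^2/(2R)}$. So, with probability at least $1-me^{-H}=1-\delta/2$, every $x$ satisfies $\sum_t(\mu_t(x)-z_t(x))\le\sqrt{2HR}$.

On both events, $R^{-1}\sum_t\mu_t(x)\le(2+\sqrt2)\sqrt{H/R}\le\varepsilon$. For $S\sim p$ and an independent task, this reads
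$$\Pr[x\succ S]\le\tfrac1k\Pr[S\succ x]+\varepsilon\qquad\text{for all }x\in C.\tag{3}$$

**The value.** The two events in (3) are disjoint, so $\Pr[x\succ S]\le1/(k+1)+\varepsilon$. Thus $\theta(p)\ge k/(k+1)-\varepsilon$. For $k\ge2$ this proves the theorem, since $k/(k+1)\ge2/3$ and winning values are at most 1.

For $k=1$, take any lottery $p'$ and draw $c\sim p$ and $a\sim p'$ independently. Averaging (3) over $x=a$ gives
$$\Pr[a\succ c]\le\Pr[c\succ a]+\varepsilon\le1-\theta(p')+\varepsilon.$$
For any fixed $x$, the event $x\succ c$ implies $x\succ a$ or $a\succ c$. Hence $\theta(p)\ge2\theta(p')-1-\varepsilon$. Add one third of this inequality to two thirds of $\theta(p)\ge1/2-\varepsilon$ to get $\theta(p)\ge\frac23\theta(p')-\varepsilon$. □

**Remark B.1 (Support size).** The lottery in EES lists $O(\varepsilon^{-2}\log m)$ committees regardless of $\delta$. Ours can be thinned to that size if desired.

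Run Algorithm 2 with parameters $\varepsilon/4$ and $\delta/2$. Then sort $O(\varepsilon^{-2}\log(mR/\delta))$ fresh tasks to estimate every $\Pr_\pi[x\succ S_t]$ within $\varepsilon/4$, with probability at least $1-\delta/2$. Sample $\lceil8\varepsilon^{-2}\log(2m)\rceil$ committees independently from $p$. By Hoeffding's inequality, with probability at least $1/2$ no rival's average estimate rises by more than $\varepsilon/4$. Resample until this holds, which requires no queries.

The total additive loss is at most $\varepsilon$. The total cost is $O(m\varepsilon^{-2}\log m\log(m/(\delta\varepsilon)))$ comparisons, still within the bound of EES.

## C Pairwise Feedback: Proof of Theorem 4.2

### C.1 The approximation scheme

The following argument is the iterated rounding of Jiang et al. (2020), written as an induction.

**Lemma C.1.** *For any $n\ge0$ rankings and any $\gamma>0$, there is a set $S$ with $|S|\le18/\gamma$ that no candidate beats on more than $\gamma n$ rankings.*

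*Proof.* We induct on $n$. If $n=0$ or $\gamma\ge1$, take $S=\varnothing$. Otherwise let $s=\lceil8/\gamma\rceil\le9/\gamma$. If $s\ge m$, take $S=C$. If $s<m$, Theorem 4.1 with $\varepsilon=1/(s(s+1))$ supplies a lottery $p$ over $\mathcal S_s$ with $\theta(p)\ge1-1/s\ge1-\gamma/8$.

Call $x$ *strong* on a ranking if it beats $S\sim p$ there with probability above $1/4$, and *weak* otherwise. By Markov's inequality, each candidate is strong on at most $\gamma n/2$ rankings.

Call a ranking *bad* for $S$ if some weak candidate beats $S$ on it. The highest weak candidate then does so too, so each ranking is bad with probability at most $1/4$. Fix $S'\in\mathcal S_s$ with at most $n/4$ bad rankings. Apply induction to those rankings with parameter $2\gamma$, obtaining $S''$ of size at most $9/\gamma$.

A candidate beats $S'\cup S''$ on at most $2\gamma\cdot n/4$ bad rankings. On any other ranking it must be strong to do so. The total is at most $\gamma n$. □

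Now enumerate the committees of size $s=\min\{k,\lfloor18/\gamma\rfloor\}$, choose one with the largest winning value, and pad it. If $s=k$, the result is optimal. Otherwise Lemma C.1 shows that its value is at least $1-\gamma$. The running time is $m^{O(1/\gamma)}\mathrm{poly}(m,n)$.

### C.2 The lower bound

We use the standard theorem of Chen et al. (2006): under ETH, for no computable $f$ can one decide in time $f(k)N^{o(k)}$ whether an $N$-vertex graph has a clique of size $k$.

**Construction.** Take a graph on $[N]$, with $2\le k\le N$. Make $k$ disjoint copies $V_1,\dots,V_k$ of its vertex set. A *conflict* is a pair of elements from different copies whose underlying vertices are equal or nonadjacent. A $k$-clique exists exactly when one can choose an element from each copy with no two in conflict. Call such a choice *valid*.

The candidates are the elements of the copies and the conflicts, so $k<m=O(k^2N^2)$. For each $i$, create a group of six rankings:

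- Four *plain* rankings begin with $V_i$, two in increasing order and two in decreasing order.
- Two *marked* rankings begin with $V_i$, one in each order, except that each $u\in V_i$ is immediately preceded by all conflicts containing $u$.

In each ranking, the unlisted candidates follow in any order. There are $n=6k$ rankings.

**Claim.** *A committee $S\in\mathcal S_k$ is valid if and only if no candidate beats it on four or more rankings.*

*Proof.* If $S$ avoids some $V_i$, it is invalid, and any element of $V_i$ beats it on the four plain rankings of group $i$.

Otherwise $S$ consists of exactly one element $s_i$ from each $V_i$, and $s_i$ is its best member throughout group $i$. Any other $u\in V_i$ precedes $s_i$ in exactly one of the two orders, so it beats $S$ on three rankings in total. A conflict containing $u\in V_i$ precedes $s_i$ on both marked rankings of group $i$ if $u=s_i$, and on exactly one of them otherwise. A conflict $\{u,w\}$ therefore beats $S$ on exactly
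$$2+|\{u,w\}\cap S|$$
rankings. This equals four precisely when both $u$ and $w$ are selected. □

**Deciding Clique.** Run an approximation scheme with $\gamma=1/(6k)$. If a $k$-clique exists, the claim gives $\theta_k^*\ge1-3\gamma$. The output then has value at least $(1-\gamma)(1-3\gamma)>1-4\gamma$, so it is valid. Checking the output for validity therefore decides Clique.

Since $mn=N^{O(1)}$, running time $f(1/\gamma)(mn)^{o(1/\gamma)}$ would decide Clique in time $f(6k)N^{o(k)}$, contradicting ETH. The reductions are deterministic, so the randomized form of ETH likewise excludes bounded-error randomized schemes. This completes the proof of Theorem 4.2. □
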